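\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\sgn}{sgn}

\title{Balance of covariate-adaptive randomization\\ uniformly in the number of strata}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Trials with many centers or many biomarkers have a large number of strata, and the covariate-adaptive design of Hu and Hu [\textit{Ann. Statist.} \textbf{40} (2012) 1794--1815] was proposed for such trials. Its imbalances are known to be bounded in probability, but only with the number $m$ of strata held fixed. We prove bounds that are uniform in both $m$ and the sample size, assuming that the stratum probabilities are within a constant factor of one another. For a given number of covariates, every imbalance that receives a positive weight has an exponential tail that does not depend on the numbers of levels. A corresponding result holds for arbitrarily many covariates with boundedly many levels. We also find the exact first-order size of the worst imbalance. With biasing probability $p$, large samples and many strata on each margin, the largest within-stratum imbalance is $(1+o_p(1))\log m/\log\{p/(1-p)\}$, and no design with allocation probabilities in $[1-p,p]$ does better. The main tool is a drift condition for a family of localized test functions.

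\medskip
\noindent\textit{AMS subject classifications.} Primary 62L05; secondary 60J10, 60E15.

\noindent\textit{Key words and phrases.} Balancing covariates, biased coin, clinical trial, drift condition, many strata, minimization.
\end{abstract}

\section{Introduction}\label{sintro}

A comparison of two treatments is more convincing when the two groups of patients are alike in their prognostic covariates. With categorical covariates, balance can be measured in the whole trial, on each margin (a level of one covariate) and within each stratum (a combination of levels of all covariates). The number $m$ of strata is often large, because one covariate, such as the center, has many levels, or because there are many covariates.

Stratified designs run a separate randomization in each stratum. The small differences left in the strata then add up to an overall imbalance of order $\sqrt m$. The minimization methods of \citet{Tav74} and \citet{PS75} control the margins and leave the strata uncontrolled. \citet{HH12} combined the two approaches by applying the biased coin of \citet{Efr71} to a weighted sum of the three types of squared imbalance. Their main theorem says that the within-stratum imbalances form a positive recurrent Markov chain under a condition on the weights. That condition forces the overall weight to be below $1/\{2(m-1)\}$.

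\citet{HZ20} removed the restriction. They showed that the chain is positive recurrent exactly when the within-stratum weight is positive, and that all moments of the imbalances are then bounded in the sample size $n$; see also \citet{HYZ23}. \citet{MLZH24} and \citet{ZH26} studied more general quadratic criteria. These results fix the covariate distribution and let $n$ grow, and their constants may depend on $m$ in any way. They therefore do not separate the design of Hu and Hu from stratified randomization, whose imbalances are also $O_p(1)$ for fixed $m$. The advantage of the design when there are many strata has been supported by simulation.

The closest work with growing dimension is that of \citet{TZ26}. For a feature vector of dimension $d=o(n)$ satisfying eigenvalue and moment conditions, they show that the expected squared norm of the imbalance lies between the orders $d^2$ and $n^{a}d^{2-a}$, for every $a>0$. For categorical covariates they treat the margins and set the strata aside.

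Related questions arise in online vector balancing. \citet{Cz26} bound the deterministic greedy rule for every arrival order, with a bound that grows rapidly with the dimension. For random arrivals that each affect two counters, greedy rules are known to have logarithmic or smaller discrepancy in several settings, up to factors reflecting the arrival graph; see \citet{Aj98}, \citet{PTW15}, \citet{GKKS20} and \citet{We26}. \citet{BS20} treat dense random sign vectors with a different rule. The difficulty in our problem is that each patient affects counters that move at very different speeds. The overall imbalance changes at every step, a given stratum changes about once in $m$ steps, and a single coin must serve both.

In this paper we bound the imbalances uniformly in $n$ and $m$. We assume that each stratum has probability within a factor $\kappa$ of $1/m$. Write $p$ for the biasing probability, $q=1-p$ and $\eps=p-q$. The results are as follows.
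\begin{itemize}
\item[-] For any overall, marginal or within-stratum imbalance $D$ with weight $w$,
\[
\Prob(|D|\ge t)\le Ce^{-c\eps wt}
\]
at every sample size. The constants depend only on $\kappa$ and the number $I$ of covariates.
\item[-] Suppose the numbers of levels are bounded and the marginal weights are comparable. Then, with constants free of $I$, the overall imbalance and a typical within-stratum imbalance are of order $1/\eps$, and a typical marginal imbalance is at most of order $\sqrt I/\eps$. The last order is optimal.
\item[-] When each margin contains many strata and $n$ is large, the largest within-stratum imbalance is $(1+o_p(1))\log m/\log(p/q)$. This is the smallest value possible with allocation probabilities in $[q,p]$.
\end{itemize}
Thus the design reduces the overall imbalance from order $\sqrt m$ to order one, at no first-order cost in the worst stratum.

The proofs start from the weighted sum of squares used as a test function by \citet{HZ20}. That sum is of order $m$, so it says little about any one imbalance. We attach to each stratum a local version of it, and show that the exponentials of the local norms have a negative drift after a suitable averaging. An induction then passes from slowly moving imbalances to quickly moving ones. The use of exponential test functions follows \citet{Haj82}. For many covariates we also use the hyperbolic cosine potential of \citet{Spe77} and \citet{PTW15}.

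Section~\ref{spro} defines the procedure and Section~\ref{stheory} states the results. Section~\ref{sex} gives two examples, and Section~\ref{scon} lists what remains open. All proofs are in Section~\ref{sproof}.

\section{The covariate-adaptive randomization procedure}\label{spro}

There are $I$ covariates, and the $i$th has $m_i\ge2$ levels. The strata are the points $k=(k_1,\ldots,k_I)$ of $\Omega=\prod_{i=1}^I\{1,\ldots,m_i\}$, and $m=|\Omega|$. For $S\subset[I]=\{1,\ldots,I\}$, put $m_S=\prod_{i\in S}m_i$ and
\[
[k]_S=\{j\in\Omega: j_i=k_i\mbox{ for all }i\in S\}.
\]
Let $Z_n\in\Omega$ be the stratum of the $n$th patient. Let $\xi_n=1$ if this patient receives treatment~1 and $\xi_n=-1$ otherwise. The imbalance on $[k]_S$ is
\[
D_n^S(k)=\sum_{t=1}^n\xi_t\ind\{Z_t\in[k]_S\}.
\]
The choices $S=\emptyset$, $S=\{i\}$ and $S=[I]$ give the overall imbalance $D_n$, the marginal imbalance $D_n(i;k_i)$ and the within-stratum imbalance $D_n(k)$.

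Choose weights $w_S\ge0$ with $\sum_Sw_S=1$, and $p\in(1/2,1]$. For $n=0,1,\ldots$, the procedure runs as follows.
\begin{enumerate}
\item[(1)] Observe the stratum $Z_{n+1}=k$ of the next patient.
\item[(2)] Compute $\mathit{Imb}^{\pm}=\sum_Sw_S\{D_n^S(k)\pm1\}^2$. Note that $\mathit{Imb}^+-\mathit{Imb}^-=4\Lambda_n(k)$, where
\[
\Lambda_n(k)=\sum_Sw_SD_n^S(k).
\]
\item[(3)] Give treatment 1 with probability $p$, $1/2$ or $q=1-p$ according as $\Lambda_n(k)$ is negative, zero or positive.
\end{enumerate}
We refer to step (3) as Efron's coin. For $I\ge2$ we say that the weights are \emph{standard} if all of them vanish except possibly $w_o=w_\emptyset$, $w_{m,i}=w_{\{i\}}$ and $w_s=w_{[I]}$. This is the design of \citet{HH12}. If also $w_o=w_s=0$, it is the variance version of the method of \citet{PS75}.

Let $\cF_n$ be the history of the first $n$ patients, and write
\[
\pi_n(k)=\Prob(Z_{n+1}=k\mid\cF_n),\qquad
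\beta_n(k)=-\E(\xi_{n+1}\mid\cF_n,Z_{n+1}=k).
\]
Our two conditions involve numbers $\kappa\ge1$ and $\eps\in(0,1]$. They are required to hold almost surely for all $n$ and $k$:
\begin{enumerate}
\item[(A1)] $1/(\kappa m)\le\pi_n(k)\le\kappa/m$;
\item[(A2)] $|\beta_n(k)|\le\kappa\eps$ and $\beta_n(k)\Lambda_n(k)\ge\eps|\Lambda_n(k)|-\kappa$.
\end{enumerate}
We say that the arrivals are i.i.d.\ if $\pi_n$ is a nonrandom distribution that does not depend on $n$.

\begin{remark}
Every i.i.d.\ model with positive stratum probabilities satisfies (A1) for some $\kappa$. The condition also allows the patient population to change during the trial, even in response to earlier assignments.
\end{remark}

\begin{remark}
Efron's coin has $\beta_n=(p-q)\sgn\Lambda_n$, so it satisfies (A2) with $\eps=p-q$ and any $\kappa\ge1$. Theorems~\ref{t1} and~\ref{t2} allow step (3) to be replaced by any rule that satisfies (A2). This includes each of the allocation functions of \citet{HZ20}, for suitable $\eps$ and $\kappa$.
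\end{remark}

\section{Theoretical properties of the design}\label{stheory}

A weight placed on a fine classification also gives some control over coarser ones. To account for this, define the \emph{effective weight}
\[
\omega_S=\sum_{R\supset S}w_R\,\frac{m_S}{m_R}\ \ge\ w_S .
\]
For standard weights,
\[
\omega_\emptyset=w_o+\sum_{i=1}^I\frac{w_{m,i}}{m_i}+\frac{w_s}{m},\qquad
\omega_{\{i\}}=w_{m,i}+\frac{w_sm_i}{m},\qquad \omega_{[I]}=w_s .
\]
We first allow the numbers of levels to be arbitrary.

\begin{theorem}\label{t1}
Assume \textup{(A1)} and \textup{(A2)}. There are constants $c,C>0$, depending only on $I$ and $\kappa$, such that
\begin{equation}\label{main}
\E\exp\{c\,\eps\,\omega_S|D_n^S(k)|\}\le C
\end{equation}
for all $n\ge0$, $S\subset[I]$ and $k\in\Omega$. In particular, $c$ and $C$ do not depend on $m_1,\ldots,m_I$, on the weights or on $\eps$.
\end{theorem}

\begin{corollary}\label{c1}
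Under the conditions of Theorem~\ref{t1}, if $\omega_S>0$ then
\[
\sup_n\E\max_k|D_n^S(k)|\le \frac{C\log(2m_S)}{\eps\,\omega_S},
\]
where $C$ depends only on $I$ and $\kappa$. Suppose also that the arrivals are i.i.d., that Efron's coin is used with $p<1$ and that $w_{[I]}>0$. Then $(D_n(k))_{k\in\Omega}$ is a positive recurrent Markov chain on $\mathbb Z^m$, and \eqref{main} holds under its stationary law.
\end{corollary}

\begin{remark}
The positive recurrence in Corollary~\ref{c1} is the conclusion of Theorem~3.2 of \citet{HH12}, in the generality due to \citet{HZ20}. The new content of Theorem~\ref{t1} is its uniformity. For example, if $w_o>0$ is fixed, then $D_n=O_p(1)$ along every sequence of trials with fixed $I$, $\kappa$ and $p$, whatever the relative sizes of $m$ and $n$.
\end{remark}

The constants in Theorem~\ref{t1} deteriorate as $I$ grows, so many covariates need a separate argument. For standard weights put $w_m=\sum_iw_{m,i}$. Define the root mean square marginal imbalance by
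\[
\bar D_n=\Biggl\{\frac1I\sum_{i=1}^I\frac1{m_i}\sum_{l=1}^{m_i}D_n(i;l)^2\Biggr\}^{1/2}.
\]

\begin{theorem}\label{t2}
Assume \textup{(A1)} and \textup{(A2)}, that the weights are standard, and that $m_i\le\kappa$ for all $i$. There are constants $c,C>0$, depending only on $\kappa$, such that the following hold for all $n\ge0$.
\begin{enumerate}
\item[\textup{(i)}] $m^{-1}\sum_{k\in\Omega}\E\exp\{c\eps w_s|D_n(k)|\}\le C$.
\item[\textup{(ii)}] If in addition $w_{m,i}\le\kappa w_{m,j}$ for all $i$ and $j$, then
\[
\E\exp\{c\eps\omega_\emptyset|D_n|\}\le C,\qquad
\E\exp\{c\eps w_m\bar D_n/\sqrt I\}\le C .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
With Efron's coin and i.i.d.\ uniform arrivals, the terms in (i) are equal by symmetry, so the bound holds for each stratum. For fixed $\eps$ and $w_m>0$, part (ii) gives $\sum_{i,l}\E D_n(i;l)^2=O(I^2)$ uniformly in $n$. This is the order of the lower bound of \citet{TZ26}. Their upper bound has an extra factor $(n/I)^a$ and concerns $w_s=0$, but it allows covariate distributions that (A1) excludes.
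\end{remark}

For $w_s$ bounded away from zero, both theorems show that the largest within-stratum imbalance is $O_p(\eps^{-1}\log m)$. The next result gives the constant.

\begin{theorem}\label{t3}
Fix $p\in(1/2,1)$ and $\kappa$. Consider a sequence of trials with $m\to\infty$ and arbitrary sample sizes $n$. Suppose that each trial satisfies \textup{(A1)} and uses Efron's coin with standard weights and $w_s\ge1/\kappa$. Suppose that one of the following holds:
\begin{enumerate}
\item[\textup{(a)}] $I$ is fixed and $\max_i\,(m_i/m)\ind\{w_{m,i}>0\}\to0$;
\item[\textup{(b)}] $m_i\le\kappa$ and $w_{m,i}\le\kappa w_{m,j}$ for all $i$ and $j$.
\end{enumerate}
Then for every $a>0$,
\[
\Prob\Bigl\{\max_k|D_n(k)|>(1+a)\frac{\log m}{\log(p/q)}\Bigr\}\to0 .
\]
\end{theorem}

The matching lower bounds apply to all designs that keep the same amount of randomness.

\begin{theorem}\label{t4}
Let $p\in(1/2,1)$ and $\eps=p-q$, and let the arrivals be i.i.d. Consider any sequential design whose allocation probabilities, given the past and the current covariates, lie in $[q,p]$.
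\begin{enumerate}
\item[\textup{(i)}] Under \textup{(A1)}, for every integer $t\ge1$ and every $n\ge6\kappa mt/\eps$,
\[
\Prob\Bigl\{\max_k|D_n(k)|<t\Bigr\}\le me^{-n/(8\kappa m)}+\exp\{-m(q/p)^t/2\}.
\]
\item[\textup{(ii)}] If $I\ge4$, all $m_i=2$ and the strata are equally likely, then for all $n$,
\[
\E\bar D_n^2\ge\min\{n/8,\ I/(64\eps^2)\}.
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{c2}
In Theorem~\ref{t3}, suppose also that the arrivals are i.i.d.\ and that $n/(m\log m)\to\infty$. Then
\[
\frac{\max_k|D_n(k)|}{\log m}\to\frac1{\log(p/q)}\qquad\mbox{in probability.}
\]
For any design with allocation probabilities in $[q,p]$, the same ratio is at least $1/\log(p/q)-o_p(1)$.
\end{corollary}

\begin{remark}
Since $\log(p/q)\sim2\eps$ as $\eps\to0$, Theorem~\ref{t4}(i) also shows that the order $\eps$ of the exponent in \eqref{main} cannot be improved. Part (ii) is the usual second-moment bound for balancing random vectors; compare \citet{BS20} and \citet{TZ26}. It is included to show that the order $\sqrt I/\eps$ in Theorem~\ref{t2} is exact.
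\end{remark}

\begin{remark}
The stratified biased coin ($w_s=1$) also attains the limit in Corollary~\ref{c2}. With i.i.d.\ arrivals its within-stratum imbalances are independent and symmetric given the covariates, and they are nonzero in strata of odd size. Hence $\E D_n^2\ge(1-e^{-2})m/2$ when $m\ge2\kappa$ and $n\ge\kappa m$. In either setting of Theorem~\ref{t3}, moving a fixed part of the weight to $w_o$ makes $\E D_n^2$ bounded and leaves the limit in Corollary~\ref{c2} unchanged.
\end{remark}

\section{Examples}\label{sex}

We apply the theorems to two families of trials that extend the simulation settings of \citet{HH12}. Both use Efron's coin with $p=0.85$.

\subsection{$2^I$ strata}

Take $I$ independent binary covariates with equally likely levels, and let $w_o=0$, $w_s=1/2$ and $w_{m,i}=1/(2I)$. Theorem~\ref{t2} applies with $\kappa=2$, and $\omega_\emptyset\ge1/4$. So the overall imbalance and each within-stratum imbalance have exponential tails, uniformly in $I$ and $n$. For $I\ge4$ and $n\ge I$, $\E\bar D_n^2$ is of exact order $I$. If $I\to\infty$ and $n/(I2^I)\to\infty$, the largest within-stratum imbalance is asymptotic to $I\log2/\log(17/3)\approx0.40\,I$.

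For $I=10$ and $n=500$, Hu and Hu report a mean absolute overall imbalance of $0.98$, against $17.07$ for stratified blocks. Theorem~\ref{t2} shows that the first quantity stays bounded however many covariates and patients are added.

\subsection{A trial with many centers}

The last example of \citet{HH12} has 20 centers of three sizes and three further binary covariates, with $w_o=w_s=1/3$ and $w_{m,i}=1/12$. The stratum probabilities lie between $1/(15m)$ and $22/(3m)$. Thus (A1) holds with $\kappa=15$, and it continues to hold if centers of the three sizes are added in the same proportions. By Theorem~\ref{t1}, the overall imbalance and the imbalance of every margin and stratum have exponential tails that do not depend on the number of centers.

Each center contains only eight strata, so Theorem~\ref{t3} does not apply. Corollary~\ref{c1} and Theorem~\ref{t4} still show that the largest within-stratum imbalance is of exact order $\log m$ when $n/(m\log m)\to\infty$.

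\section{Conclusion}\label{scon}

The balance achieved by the design of Hu and Hu persists as the number of strata grows, whether the growth comes from many levels or from many covariates. The upper bounds need no relation between $m$ and $n$, and they do not need identically distributed patients.

Some questions remain. Our constants are not optimized and are too large for planning a particular trial. They depend on $\kappa$, so the bounds are not uniform over families in which the stratum probabilities are of different orders. Such families include heavy-tailed center sizes and a growing number of covariates with unequal prevalences. We do not know whether the dependence on $\kappa$ can be removed for i.i.d.\ arrivals. We have also not treated the case in which the number of covariates and the numbers of levels are both unbounded. Finally, the constant in front of $\log m$ is unknown when a weighted margin contains a bounded number of strata.

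\section{Proofs}\label{sproof}

We write $\E_n=\E(\cdot\mid\cF_n)$ and $\Delta X=X_{n+1}-X_n$. We usually omit the index $n$, and then $Z$ and $\xi$ stand for $Z_{n+1}$ and $\xi_{n+1}$. By (A2), for every real $x$,
\begin{equation}\label{basic}
\beta(k)x\ge\eps|\Lambda(k)|-\kappa-\kappa\eps|\Lambda(k)-x|
\ge\eps|x|-2\kappa\eps|\Lambda(k)-x|-\kappa .
\end{equation}

For a function $f$ on $\Omega$, let $A_Sf(k)$ be the average of $f$ over $[k]_S$. Each $A_S$ is a stochastic matrix and an orthogonal projection, and $A_SA_U=A_{S\cap U}$. Let $d$ be the function $k\mapsto D_n(k)$, and put
\[
y_S=w_SD^S=w_S\frac m{m_S}A_Sd,\qquad\mbox{so that}\qquad\Lambda=\sum_Sy_S .
\]
Inequalities between functions on $\Omega$ are pointwise.

\subsection{Three lemmas}

The first lemma says that the different types of imbalance cannot cancel on average. It uses the analysis of variance decomposition [see \citet{ES81}].

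\begin{lemma}\label{lcancel}
Let $U\subset[I]$ and let $\mathcal R$ be a family of subsets of $[I]$ that all contain $U$. For every $S\in\mathcal R$,
\[
A_U|y_S|\le3^IA_U\Bigl|\sum_{R\in\mathcal R}y_R\Bigr| .
\]
\end{lemma}

\begin{proof}
Let $a_i$ be the operator that averages over the $i$th coordinate. For $T\subset[I]\setminus U$, put
\[
H_T=\prod_{i\in T}(1-a_i)\prod_{i\notin T\cup U}a_i .
\]
For $R\supset U$ we have $A_R=\sum_{T\subset R\setminus U}H_T$ and $H_TA_R=\ind\{T\subset R\}H_T$. Also $A_U|H_Tg|\le2^{|T|}A_U|g|$ for every $g$.

Write $\lambda_R=w_Rm/m_R$ and $g=\sum_{R\in\mathcal R}\lambda_RA_Rd$. Then $H_Tg=\mu_TH_Td$, where $\mu_T=\sum_{R\in\mathcal R,\,R\supset T}\lambda_R$. We may assume $\lambda_S>0$. For $T\subset S\setminus U$ we have $\mu_T\ge\lambda_S$, and
\[
y_S=\sum_{T\subset S\setminus U}\frac{\lambda_S}{\mu_T}H_Tg .
\]
The claim follows because $\sum_{T\subset S\setminus U}2^{|T|}\le3^I$.
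\end{proof}

We now define the local test functions. Let $\cS$ be a family of sets with positive weights, and let $r=\sum_{S\notin\cS}y_S$. For $S\in\cS$ put $\tau_S=m_S/w_S$. This is the time scale on which $y_S(k)$ can change by a constant. For $U\subset[I]$ let $\cS_U=\{S\in\cS:S\supset U\}$, and put
\[
\Lambda_U=\sum_{S\in\cS_U}y_S,\qquad
\ell_U=\sum_{S\in\cS_U}A_U|y_S|,\qquad
V_U=\sum_{S\in\cS_U}\tau_SA_U(y_S^2).
\]
Call the sets $[j]_S$ the $S$-cells, and let $D(B)$ be the imbalance on a cell $B$. Then
\begin{equation}\label{Vcells}
V_U(k)=m_U\sum_{S\in\cS_U}w_S\sum_{S\text{-cells }B\subset[k]_U}D(B)^2=m\,A_U(d\Lambda_U)(k).
\end{equation}
Consequently,
\begin{equation}\label{Vincr}
\Delta V_U(k)=m_U\ind\{Z\in[k]_U\}\Bigl\{2\xi\Lambda_U(Z)+\sum_{S\in\cS_U}w_S\Bigr\}.
\end{equation}

\begin{lemma}\label{llocal}
Under \textup{(A1)} and \textup{(A2)},
\[
\E_n\Delta V_U\le-\frac{2\eps}{6^I\kappa}\,\ell_U
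+4\kappa^2\eps\Bigl(\sum_{U'\subsetneq U}\ell_{U'}+A_U|r|\Bigr)+3\kappa^2 .
\]
\end{lemma}

\begin{proof}
By (A1), for $g\ge0$ the sum $m_U\sum_{j\in[k]_U}\pi(j)g(j)$ lies between $\kappa^{-1}A_Ug(k)$ and $\kappa A_Ug(k)$. Using \eqref{Vincr}, and \eqref{basic} with $x=\Lambda_U(j)$, we get
\[
\E_n\Delta V_U\le-2\eps\kappa^{-1}A_U|\Lambda_U|+4\kappa^2\eps A_U|\Lambda-\Lambda_U|+3\kappa^2 .
\]
Lemma~\ref{lcancel} gives $\ell_U\le6^IA_U|\Lambda_U|$. The difference $\Lambda-\Lambda_U$ is $r$ plus the sum of the $y_S$ with $S\in\cS\setminus\cS_U$. Since $|y_S|=A_S|y_S|$, we have
\begin{equation}\label{intersect}
A_U|y_S|=A_{U\cap S}|y_S| .
\end{equation}
For $S\in\cS\setminus\cS_U$ the right side is one of the terms of $\ell_{U\cap S}$, and $U\cap S\subsetneq U$.
\end{proof}

The drift in Lemma~\ref{llocal} involves means of absolute values, while $V_U$ involves means of squares. The former can be much smaller than the square root of the latter. This happens only if some other stratum has a much larger value, and the next lemma shows that the drift at that stratum makes up for the loss.

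\begin{lemma}\label{ldrift}
Let $K,N\ge1$ and $\eps\in(0,1]$. Let $P$ be a stochastic matrix on a finite set, with $P(k,k)\ge1/K$ for all $k$ and $P^2\le KP$ entrywise. For each $k$, let $Y_n(k)$ be an adapted process in a Euclidean space with $Y_0(k)=0$, and put $Q_n(k)=|Y_n(k)|^2$. Suppose that there are nonnegative adapted processes $h_n(k)$ and $\rho_n(k)$ such that, for all $n$ and $k$:
\begin{enumerate}
\item[\textup{(a)}] $|\Delta Y|^2\le K$ and $\E_n|\Delta Y|^2\le K/N$;
\item[\textup{(b)}] $h^2\le Q\le KP(h^2)$;
\item[\textup{(c)}] $\E_n\Delta Q\le N^{-1}(-\eps Ph/K+K\eps\rho+K)$;
\item[\textup{(d)}] $\E\exp(\eps\rho/K)\le K$.
\end{enumerate}
Then $\E\exp\{c\eps|Y_n(k)|\}\le C$ for all $n$ and $k$, where $c,C>0$ depend only on $K$.
\end{lemma}

\begin{proof}
Choose $t\ge1$ such that $e^{2(x-1)}\ge4K^2x^2$ for all $x\ge t$. Set
\[
\delta=\frac1{4Kt},\qquad\gamma=\frac\delta{16K^2},\qquad\eta=\frac\gamma{2K},\qquad\theta=\eta\eps ,
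\]
and let $G=(Q+\theta^{-2})^{1/2}$ and $f=e^{\theta G}$. Fix $k_0$. Let $\nu=P(k_0,\cdot)$, so that $\nu P\le K\nu$, and let $\Phi=\nu(f)=\sum_k\nu(k)f(k)$.

By concavity $\Delta G\le\Delta Q/(2G)$. Also $\theta|\Delta G|\le\theta|\Delta Y|\le1$ and $1/G\le\eta\eps$. Since $e^x\le1+x+x^2$ for $|x|\le1$, conditions (a) and (c) give
\begin{equation}\label{fdrift}
\E_n\Delta f\le\frac{\theta\eps}N\,f\Bigl(-\frac{Ph}{2KG}+\frac{K\rho}G+2K\eta\Bigr).
\end{equation}

Call $k$ \emph{thin} if $\theta G(k)\ge2$ and $Ph(k)<\delta G(k)$. For a thin $k$ we have $Q(k)\ge\frac34G(k)^2$, so $P(h^2)(k)\ge3G(k)^2/(4K)$ by (b). The points $j$ with $h(j)\le tG(k)$ contribute at most $t\delta G(k)^2=G(k)^2/(4K)$ to $P(h^2)(k)$. Hence
\[
\sum_{j:\,h(j)>tG(k)}P(k,j)\frac{h(j)^2}{G(k)^2}\ge\frac1{2K}.
\]
For $j$ in this sum put $x=h(j)/G(k)>t$. Since $G(j)\ge h(j)$,
\[
f(j)/f(k)\ge e^{\theta G(k)(x-1)}\ge e^{2(x-1)}\ge4K^2x^2 .
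\]
Therefore $Pf(k)\ge2Kf(k)$ for every thin $k$, and
\[
\sum_{k\text{ thin}}\nu(k)f(k)\le\frac{\nu(Pf)}{2K}\le\frac\Phi2 .
\]
The points with $\theta G(k)<2$ contribute at most $e^2$ to $\Phi$. At all remaining points $Ph\ge\delta G$, so
\begin{equation}\label{spread}
\nu(f\,Ph/G)\ge\delta(\Phi/2-e^2).
\end{equation}

Next, if $\rho>\gamma G$, then $f\le e^{\theta\rho/\gamma}$ and $\rho/G\le\theta\rho\le e^{\theta\rho/\gamma}$. As $2\theta/\gamma=\eps/K$, in all cases
\begin{equation}\label{envir}
f\rho/G\le\gamma f+e^{\eps\rho/K}.
\end{equation}
Combine \eqref{fdrift}--\eqref{envir}, using (d) and $K\gamma+2K\eta\le\delta/(8K)$. This gives
\[
\E\Phi_{n+1}\le\Bigl(1-\frac{\theta\eps}N\frac\delta{8K}\Bigr)\E\Phi_n+\frac{\theta\eps}N(e^2+K^2).
\]
Since $\Phi_0=e$, induction yields $\E\Phi_n\le8K(e^2+K^2)/\delta$ for all $n$. Finally, $e^{\theta|Y(k_0)|}\le f(k_0)\le K\Phi$.
\end{proof}

\subsection{Arbitrary numbers of levels}

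\begin{proof}[Proof of Theorem~\ref{t1}]
Constants in this proof depend only on $I$ and $\kappa$. List the sets with positive weight as $S_1,\ldots,S_J$, in such a way that $\tau_{S_1}\ge\cdots\ge\tau_{S_J}$. We prove by induction on $s$ that
\begin{equation}\label{induct}
\sup_{n,k}\E\exp\{c\eps|y_{S_s}(k)|\}\le C .
\end{equation}
The constants may change at each step, since there are at most $2^I$ steps.

Assume \eqref{induct} for $S_1,\ldots,S_{s-1}$. Take $\cS=\{S_s,\ldots,S_J\}$ and $N=\tau_{S_s}$. Put $L=4\kappa^312^I$ and
\[
Q=\frac1N\sum_{U\subset[I]}L^{I-|U|}V_U,\qquad
h=\Bigl(\sum_{S\in\cS}\frac{\tau_S}N\,y_S^2\Bigr)^{1/2},
\]
\[
P=2^{-I}\sum_{U\subset[I]}A_U,\qquad\rho=P|r| .
\]
We verify the conditions of Lemma~\ref{ldrift}, with $K$ depending only on $I$ and $\kappa$. As $A_{[I]}$ is the identity, $P(k,k)\ge2^{-I}$. As $A_UA_{U'}=A_{U\cap U'}$, we have $P^2\le\sum_UA_U=2^IP$.

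(a) By \eqref{Vcells}, $Q(k)=|Y(k)|^2$, where $Y(k)$ has one coordinate $(L^{I-|U|}m_Uw_S/N)^{1/2}D(B)$ for each $U$, each $S\in\cS_U$ and each $S$-cell $B\subset[k]_U$. Thus
\[
|\Delta Y(k)|^2\le\frac{L^I}N\sum_{U:\,\cS_U\ne\emptyset}m_U\ind\{Z\in[k]_U\}.
\]
If $S\in\cS_U$, then $m_U\le m_S\le\tau_S\le N$. So the right side is at most $(2L)^I$. By (A1), its conditional mean is at most $(2L)^I\kappa/N$.

(b) For $S\in\cS$, the function $\tau_Sy_S^2=\tau_SA_S(y_S^2)$ is a term of $V_S$. Hence $h^2\le Q$. Conversely, $V_U/N\le A_U(h^2)$ for every $U$, so $Q\le(2L)^IP(h^2)$.

(c) Multiply the inequality of Lemma~\ref{llocal} by $L^{I-|U|}$ and sum over $U$. The resulting coefficient of $\ell_U$ is at most
\[
\eps L^{I-|U|}\Bigl(-\frac2{6^I\kappa}+\frac{4\kappa^22^I}L\Bigr)
=-\frac{\eps L^{I-|U|}}{6^I\kappa}.
\]
Therefore $\E_n\Delta Q\le N^{-1}(-c\eps\sum_U\ell_U+C\eps\rho+C)$. Since $\tau_S\le N$ on $\cS$, we have $h\le\sum_{S\in\cS}|y_S|$. By \eqref{intersect}, $A_{U'}h\le\sum_U\ell_U$ for every $U'$. Hence $Ph\le\sum_U\ell_U$, and (c) follows.

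(d) The function $r$ is the sum of $y_{S_1},\ldots,y_{S_{s-1}}$, so this follows from the induction hypothesis and Jensen's inequality. When $s=1$ we have $\rho=0$.

Since $|y_{S_s}|\le h\le|Y|$, Lemma~\ref{ldrift} proves \eqref{induct}. Finally, $A_Sy_R=w_R(m_S/m_R)D^S$ for $R\supset S$, so
\[
\omega_SD^S=\sum_{R\supset S}A_Sy_R .
\]
Jensen's inequality and \eqref{induct} now give \eqref{main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c1}]
There are $m_S$ distinct $S$-cells. By \eqref{main} and Jensen's inequality,
\[
\exp\bigl\{c\eps\omega_S\,\E\max_k|D_n^S(k)|\bigr\}\le Cm_S ,
\]
which is the first claim. Under the further conditions the within-stratum imbalances form a Markov chain on $\mathbb Z^m$. It is irreducible, because every nearest-neighbor move has positive probability. Its laws at the times $n\ge0$ are tight by \eqref{main}, so it is positive recurrent. The time averages of these laws converge to the stationary law, and Fatou's lemma transfers \eqref{main} to that law.
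\end{proof}

\subsection{Arbitrary numbers of covariates}

\begin{proof}[Proof of Theorem~\ref{t2}]
Constants in this proof depend only on $\kappa$. Norms $\|\cdot\|_a$ and the inner product refer to the uniform distribution on $\Omega$. Write $\Lambda=y+M$, where $y=w_sd$. Then $M(k)=\mu+\sum_ig_i(k_i)$, with
\[
\mu=\omega D_n,\qquad\omega=w_o+\sum_i\frac{w_{m,i}}{m_i},\qquad
g_i(l)=w_{m,i}\Bigl\{D_n(i;l)-\frac{D_n}{m_i}\Bigr\}.
\]
Put
\[
F=\|\Lambda\|_1,\qquad u=\|y\|_2,\qquad s^2=\sum_i\|g_i\|_2^2,\qquad\sigma^2=\|M\|_2^2=\mu^2+s^2 .
\]

\textit{Step 1: deterministic inequalities.} Under the uniform distribution the $g_i$ are independent and centered, and $|g_i|\le\sqrt\kappa\,\|g_i\|_2$. By Hoeffding's lemma,
\begin{equation}\label{subg}
\|\cosh(tM)\|_1\le\cosh(t\mu)e^{\kappa t^2s^2/2}\le e^{\kappa t^2\sigma^2/2}\qquad(t\in\mathbb R).
\end{equation}
It follows that $\|M\|_4\le C\sigma$, and then by H\"older's inequality that $\|M\|_1\ge c\sigma$.

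The $A_S$ are orthogonal projections, so $\langle y,M\rangle\ge0$. Hence
\[
\sigma^2\le\langle\Lambda,M\rangle\le\|\Lambda\|_{4/3}\|M\|_4\le CF^{1/2}(u+\sigma)^{1/2}\sigma ,
\]
which implies
\begin{equation}\label{sigma}
\sigma^2\le C(Fu+F^2).
\end{equation}

\textit{Step 2: the strata.} Part (i) is trivial if $w_s=0$. Otherwise put
\[
N=m/w_s,\qquad\theta=\eps/(100\kappa^2),\qquad\lambda=\eta\eps,\qquad b=N/\lambda ,
\]
where $\eta\le1/(16\kappa)$ will be chosen below. Until that choice is made, constants do not depend on $\eta$. Let
\[
V=w_oD_n^2+\sum_{i,l}w_{m,i}D_n(i;l)^2+w_s\sum_kD_n(k)^2=N\langle y,\Lambda\rangle .
\]
Our test function is
\[
\Psi=\Phi\,e^{\theta(G-b)},\qquad\mbox{where}\quad\Phi=\|\cosh(\lambda y)\|_1,\quad G=(V+b^2)^{1/2}.
\]

We first bound the drift of $\Phi$. An arrival in stratum $k$ changes $y(k)$ by $w_s\xi$. By Taylor's formula and (A1), $\E_n|\Delta\Phi|\le3\kappa\lambda\Phi/N$ and
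\[
\E_n\Delta\Phi\le\frac\lambda N\sum_k\pi(k)\bigl\{-\beta(k)\sinh(\lambda y(k))+2\lambda\cosh(\lambda y(k))\bigr\}.
\]
The expression in braces is always at most $(\kappa+2)\eps\cosh(\lambda y(k))$. Suppose that $|y(k)|\ge|M(k)|+1/\lambda$. Then $\Lambda(k)$ has the sign of $y(k)$ and $|\Lambda(k)|\ge1/\lambda$, so (A2) gives $\beta(k)\sgn y(k)\ge\eps-\kappa\lambda\ge\eps/2$. Also $|\tanh(\lambda y(k))|\ge3/4$. The expression in braces is then at most $-(\eps/4)\cosh(\lambda y(k))$. For all other $k$ we have $\cosh(\lambda y(k))\le e\cosh(\lambda M(k))$. With \eqref{subg} we obtain, for a constant $C_1$,
\begin{equation}\label{Phidrift}
\frac{\E_n\Delta\Phi}\Phi\le\frac{\lambda\eps}N\,\Xi,\qquad
\Xi=\min\Bigl\{C_1,\ -\frac1{4\kappa}+\frac{C_1e^{\kappa\lambda^2\sigma^2/2}}\Phi\Bigr\}.
\end{equation}

We next bound the drift of $G$. Since $\Delta V=2\xi\Lambda(Z)+1$, we have $\E_n\Delta V\le3\kappa-2\eps F/\kappa$. The variable $G$ is the Euclidean norm of a vector whose increments have length one, so $|\Delta G|\le1$. Moreover, $\Delta G\le\Delta V/(2G)$ and $|\Delta G|\le|\Delta V|/G$. Thus $\E_n(\Delta G)^2\le\E_n|\Delta G|\le(2\kappa F+1)/G$, and
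\begin{equation}\label{Gdrift}
\E_ne^{\theta\Delta G}-1\le\frac\theta G\Bigl(2\kappa-\frac{\eps F}{2\kappa}\Bigr).
\end{equation}
Now $V\le mF\max_k|d(k)|\le mF(V/w_s)^{1/2}$, so $V^{1/2}\le NF$. Therefore
\[
N/\lambda\le G\le(N/\lambda)(1+\lambda F).
\]

The relative drift of $\Psi$ is
\[
\frac{\E_n\Delta\Psi}\Psi=(\E_ne^{\theta\Delta G}-1)+\frac{\E_n\Delta\Phi}\Phi+\frac{\E_n\{\Delta\Phi\,(e^{\theta\Delta G}-1)\}}\Phi .
\]
The last term is at most $6\kappa\theta\lambda/N$. Since $8\kappa\theta\le\eps/(8\kappa)$, \eqref{Phidrift} and \eqref{Gdrift} give
\begin{equation}\label{Psidrift}
\frac{\E_n\Delta\Psi}\Psi\le\frac{\lambda\eps}N\Bigl[\frac1{8\kappa}+\Xi-\frac1{200\kappa^3\eta}\cdot\frac{\lambda F}{1+\lambda F}\Bigr].
\end{equation}

If $\lambda F\ge\sqrt\eta$, the bracket is at most $1+C_1-1/(400\kappa^3\sqrt\eta)$, which is below $-1$ for small $\eta$. Suppose instead that $\lambda F<\sqrt\eta$. The function $x\mapsto\cosh\sqrt x$ is convex, so $\lambda u\le\log(2\Phi)$. By \eqref{sigma},
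\[
\lambda^2\sigma^2\le C\sqrt\eta\,\{\log(2\Phi)+1\}.
\]
For small $\eta$ this yields $e^{\kappa\lambda^2\sigma^2/2}\le(2e\Phi)^{1/2}$. Fix $\eta$, depending only on $\kappa$, small enough for both cases. There is then a constant $C_2$ such that the bracket in \eqref{Psidrift} is at most $-1/(16\kappa)$, unless $\lambda F<\sqrt\eta$ and $\Phi\le C_2$.

In that remaining case, $\lambda u$ and $\lambda\sigma$ are bounded by a constant. Hence
\[
\theta(G-b)\le\frac{\theta V}{2b}\le\frac\theta{2\lambda}\,\lambda u\,(\lambda u+\lambda\sigma)\le C,
\]
and so $\Psi\le C$. The bracket is always at most $1+C_1$. We conclude that in all cases
\[
\E_n\Delta\Psi\le\frac{\lambda\eps}N\Bigl(-\frac\Psi{16\kappa}+C\Bigr).
\]
As $\Psi_0=1$, it follows that $\sup_n\E\Phi_n\le\sup_n\E\Psi_n\le C$. This proves (i). By Jensen's inequality it also gives
\begin{equation}\label{yone}
\sup_n\E\exp(c\eps\|y\|_1)\le C .
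\end{equation}

\textit{Step 3: the centered margins.} Assume the condition in (ii). We show that
\begin{equation}\label{sbound}
\sup_n\E\exp(c\eps s)\le C .
\end{equation}
If the $w_{m,i}$ all vanish, then $s=0$. Otherwise they are all positive. In that case put $N'=\max_im_i/w_{m,i}$ and
\[
V'=w_oD_n^2+\sum_{i,l}w_{m,i}D_n(i;l)^2=\frac{\mu^2}\omega+\sum_i\frac{m_i}{w_{m,i}}\|g_i\|_2^2 .
\]
We have $1/\omega\le N'$ and $m_i/w_{m,i}\ge N'/\kappa^2$. So $Q=V'/N'$ satisfies $s^2/\kappa^2\le Q\le\sigma^2$. Moreover $Q=|Y|^2$ for a vector $Y$ with $|\Delta Y|^2\le1/N'$. Since $\Delta V'\le2\xi M(Z)+1$, inequality \eqref{basic} gives
\[
\E_n\Delta V'\le-2\eps\kappa^{-1}\|M\|_1+4\kappa^2\eps\|y\|_1+3\kappa
\le-c\eps\sqrt Q+C\eps\|y\|_1+C .
\]
Apply Lemma~\ref{ldrift} on a one-point set, with $N'$ in place of $N$, $h=\sqrt Q$ and $\rho=\|y\|_1$. Condition (d) holds by \eqref{yone}, and we obtain \eqref{sbound}.

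\textit{Step 4: the overall imbalance.} If $\omega=0$, then $\mu=0$. Otherwise $\Delta\mu=\omega\xi$ with $0<\omega\le1$, and \eqref{basic} gives
\[
\E_n\Delta(\mu^2)\le\omega\bigl\{-2\eps|\mu|+4\kappa^2\eps(s+\|y\|_1)+3\kappa\bigr\}.
\]
Apply Lemma~\ref{ldrift} on a one-point set, with $1/\omega$ in place of $N$, $Y=\mu$, $h=|\mu|$ and $\rho=s+\|y\|_1$. Together with \eqref{sbound}, this gives
\begin{equation}\label{sigmabound}
\sup_n\E\exp(c\eps\sigma)\le C .
\end{equation}
Finally, $\omega_\emptyset D_n$ is the mean of $\Lambda$ over $\Omega$, so $\omega_\emptyset|D_n|\le\sigma+\|y\|_1$. Also $w_{m,i}\ge w_m/(\kappa I)$, so
\[
\frac{w_m^2\bar D_n^2}{\kappa^2I}\le\sum_i\frac{w_{m,i}^2}{m_i}\sum_lD_n(i;l)^2
=s^2+D_n^2\sum_i\frac{w_{m,i}^2}{m_i^2}\le\sigma^2 .
\]
Part (ii) follows from \eqref{yone} and \eqref{sigmabound}.
\end{proof}

\subsection{The largest imbalance}

\begin{proof}[Proof of Theorem~\ref{t3}]
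Constants may now depend on $p$ and $\kappa$, and in case (a) on $I$. Put
\[
\cL=\log m,\qquad T=\lceil m\cL^{3/2}\rceil,\qquad n_1=(n-T)_+,\qquad n_0=(n-2T)_+ .
\]
Let $\chi_t$ be the indicator of the event that $|D_t(k)|\le C_0\cL$ for all $k$. In case (a), require also in this event that $|y_S(k)|\le C_0\cL$ at time $t$ for all $S$ and $k$. By Theorem~\ref{t1} or Theorem~\ref{t2} and a union bound, we can choose $C_0$ so that
\begin{equation}\label{chi}
\Prob(\chi_t=1\mbox{ for all }n_0\le t\le n)\to1 .
\end{equation}

As before let $M_t(k)=\Lambda_t(k)-w_sD_t(k)$. Fix $\delta>0$ and call $t$ \emph{bad for $k$} if $|M_t(k)|>\delta\cL$. Let $B_t(k)$ be the number of times in $[n_1,t)$ that are bad for $k$. We will prove that
\begin{equation}\label{fewbad}
\max_kB_n(k)=o_p(m\cL).
\end{equation}

\textit{Step 1: \eqref{fewbad} implies the theorem.} Fix $0<\lambda<\log(p/q)$. Then $\gamma=(1-qe^\lambda-pe^{-\lambda})/\kappa$ is positive. In this step constants may also depend on $\lambda$.

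If $t$ is not bad for $k$ and $|D_t(k)|>\kappa\delta\cL$, then $\Lambda_t(k)$ has the sign of $D_t(k)$. In that case
\[
\E_te^{\lambda|D_{t+1}(k)|}\le(1-\gamma/m)e^{\lambda|D_t(k)|}.
\]
In every case the same inequality holds with the factor $1+\kappa e^\lambda/m$ in place of $1-\gamma/m$. Put $C_1=\kappa e^\lambda+2$ and
\[
X_t(k)=\chi_{n_1}\exp\{\lambda|D_t(k)|-C_1B_t(k)/m\},\qquad t\ge n_1 .
\]
The count $B_{t+1}(k)$ is $\cF_t$-measurable, and $(1+\kappa e^\lambda/m)e^{-C_1/m}\le1-\gamma/m$. Hence
\[
\E_tX_{t+1}(k)\le(1-\gamma/m)X_t(k)+Cm^{\lambda\kappa\delta-1}.
\]
If $n_1=0$, then $X_{n_1}(k)=1$. Otherwise
\[
(1-\gamma/m)^{n-n_1}X_{n_1}(k)\le e^{-\gamma\cL^{3/2}}m^{\lambda C_0}\to0 .
\]
In both cases $\E\sum_kX_n(k)\le Cm^{1+\lambda\kappa\delta}$. By Markov's inequality, \eqref{chi} and \eqref{fewbad},
\[
\max_k|D_n(k)|\le(1/\lambda+\kappa\delta)\cL+o_p(\cL).
\]
The theorem follows on taking $\delta$ small and $\lambda$ close to $\log(p/q)$.

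\textit{Step 2: proof of \eqref{fewbad} in case \textup{(b)}.} In the notation of the previous proof,
\[
\max_k|M(k)|\le|\mu|+\sqrt\kappa\sum_i\|g_i\|_2\le C\sqrt I\,\sigma ,
\]
and $I\le\cL/\log2$. By \eqref{sigmabound} and Chebyshev's inequality, a given time is bad for some $k$ with probability at most $C/(\delta^2\cL)$. So $\E\max_kB_n(k)\le CT/(\delta^2\cL)=o(m\cL)$.

\textit{Step 3: proof of \eqref{fewbad} in case \textup{(a)}.} We use Lemma~\ref{llocal} with $\cS$ the family of all sets of positive weight, so that $r=0$. Let $\ell_t^0$ be the value of the constant function $\ell_\emptyset$ at time $t$. By Theorem~\ref{t1}, $\E\ell_t^0\le C$.

Fix a margin $(i;k_i)$ with $w_{m,i}>0$. Let $v_t$ and $\ell_t$ be the values of $V_{\{i\}}(k)$ and $\ell_{\{i\}}(k)$ at time $t$. By Lemma~\ref{llocal} and \eqref{Vincr}, there is $c_1>0$ such that
\[
\E_t\Delta v_t\le-2c_1\ell_t+C(\ell_t^0+1),\qquad\E_t|\Delta v_t|\le C(\ell_t+1).
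\]
When $\chi_t=1$, \eqref{Vincr} and \eqref{Vcells} also give
\begin{equation}\label{vbounds}
|\Delta v_t|\le Cm_i\cL,\qquad v_t\le C_0m\cL\,\ell_t .
\end{equation}
Take $\alpha=c_2/(m_i\cL)$, with $c_2$ a small enough constant. Using $e^x\le1+x+x^2$ for $|x|\le1$, we find that when $\chi_t=1$,
\[
\E_te^{\alpha\Delta v_t}\le\exp\bigl[\alpha\{-c_1\ell_t+C_3(\ell_t^0+1)\}\bigr]
\]
for a constant $C_3$. Consequently, for each $j\in[n_0,n)$, the variable
\[
\exp\Bigl[\alpha\sum_{t=j}^{n-1}\chi_t\{\Delta v_t+c_1\ell_t-C_3(\ell_t^0+1)\}\Bigr]
\]
has mean at most one. There are at most $Im$ margins and $2T$ values of $j$. With probability tending to one, none of these variables exceeds $m^4$ and the event in \eqref{chi} occurs. We work on this event.

Put $\Gamma_j=\sum_{t=j}^{n-1}\ell_t$. Since $v_n\ge0$, the preceding bound and \eqref{vbounds} give, for a constant $C_4\ge1$,
\begin{equation}\label{Gamma}
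\Gamma_j\le C_4m\cL\,\ell_j+\zeta,\qquad
\zeta=C_4\Bigl\{\sum_{t=n_0}^{n-1}(\ell_t^0+1)+\cL^2\max_{i'}m_{i'}\ind\{w_{m,i'}>0\}\Bigr\}.
\end{equation}
The variable $\zeta$ does not depend on the margin. By assumption (a), $\zeta=O_p(T)+o(m\cL^2)=o_p(m\cL^2)$.

If $n_0=0$, then $\ell_0=0$, and \eqref{Gamma} gives $\Gamma_{n_1}\le\Gamma_0\le\zeta$. Otherwise $n_1-n_0=T$. As $\ell_j=\Gamma_j-\Gamma_{j+1}$, we can rewrite \eqref{Gamma} as
\[
\Gamma_{j+1}-\zeta\le\Bigl(1-\frac1{C_4m\cL}\Bigr)(\Gamma_j-\zeta).
\]
Since $\Gamma_{n_0}\le CT\cL$, this gives
\[
\Gamma_{n_1}\le\zeta+CT\cL\,e^{-\sqrt{\cL}/C_4}=\zeta+o(m).
\]
These bounds hold for all weighted margins at once. Finally,
\[
|M(k)|\le\ell_\emptyset+\sum_{i:\,w_{m,i}>0}\ell_{\{i\}}(k).
\]
Therefore $\max_k\sum_{t=n_1}^{n-1}|M_t(k)|=o_p(m\cL^2)$. Dividing by $\delta\cL$ proves \eqref{fewbad}.
\end{proof}

\subsection{Lower bounds}

\begin{proof}[Proof of Theorem~\ref{t4}]
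(i) Construct the assignments from uniform variables $U_1,U_2,\ldots$ that are independent of one another and of the covariates. Patient $j$ receives the treatment that is ahead in stratum $Z_j$ (treatment 1 in a tie) exactly when $U_j$ is at most the allocation probability of that treatment. This probability is at least $q$. So the $j$th assignment changes the absolute imbalance of stratum $Z_j$ by at least $e_j=2\cdot\ind\{U_j\le q\}-1$. It follows that $|D_n(k)|$ is at least the sum of the $e_j$ over the last $l$ patients of stratum $k$, for every $l$ up to the size of that stratum.

Put $l_0=\lceil2t/\eps\rceil\le n/(2\kappa m)$. By Chernoff's bound, all strata contain at least $l_0$ patients, except with probability at most $me^{-n/(8\kappa m)}$. Condition on covariates for which this holds. Read backwards in time, the $e_j$ of the different strata define $m$ independent random walks that step up with probability $q$. It suffices to show that each of them reaches $t$ within $l_0$ steps with probability at least $(q/p)^t/2$.

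Exchanging $p$ and $q$ multiplies the probability of any path ending at $t$ by $(p/q)^t$. After the exchange, the hitting time of $t$ has mean $t/\eps$. By Markov's inequality it is then at most $l_0$ with probability at least $1/2$, as required.

(ii) Code $Z_n$ as $z_n\in\{-1,1\}^I$ and put $X_n=\sum_{j\le n}\xi_jz_j$. The $i$th coordinate of $X_n$ is $D_n(i;1)-D_n(i;2)$, so $\bar D_n^2\ge|X_n|^2/(4I)$. Let $x_n=\E|X_n|^2$. Since $|\beta_n|\le\eps$ and $\E\langle X_n,z_{n+1}\rangle^2=x_n$,
\[
x_{n+1}\ge\varphi(x_n),\qquad\varphi(x)=x+I-2\eps\sqrt x .
\]
Let $x^*=I^2/(16\eps^2)$. For $x\le x^*$ we have $\varphi(x)\ge x+I/2$. Since $I\ge4$, the function $\varphi$ is increasing on $[x^*,\infty)$, and so $\varphi\ge x^*$ there. Induction gives $x_n\ge\min(nI/2,x^*)$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c2}]
For $0<a<1$, take $t=\lceil(1-a)\log m/\log(p/q)\rceil$ in Theorem~\ref{t4}(i). Then $m(q/p)^t\ge(q/p)m^a$. Since $n/(m\log m)\to\infty$, the condition on $n$ holds eventually and both terms of the bound tend to zero. This proves the lower bound for every design. The upper bound is Theorem~\ref{t3}.
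\end{proof}

\end{document}
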